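# $\ell^4$-based Dictionary Learning with Arbitrary Sparsity Patterns: Exact Relaxation, Stability, and Spurious Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of $\ell^4$-based dictionary learning was built for codes that use all atoms independently and equally often. We remove this assumption. Let the dictionary be an $n\times n$ orthogonal matrix, and let the code have independent standard Gaussian entries on an *arbitrary* fixed support. If every two rows of the support differ in a constant fraction of positions, a polynomial-time algorithm uses $\tilde O(n^2)$ samples to find at most $2n$ vectors that approximate the atoms with small mean squared error. Nothing else is assumed about the support, and some separation of its rows is necessary. The algorithm rounds a semidefinite relaxation that we prove exact for the expected $\ell^4$ objective. Its analysis also shows why, in a noisy non-uniform Bernoulli-Gaussian model, frequent atoms remain stable when rare atoms are lost. Local search behaves differently. For infinitely many $n$, we construct Bernoulli supports with pairwise correlations $O(n^{-1/3})$ for which the expected objective has a strict local maximizer whose columns are nearly orthogonal to all atoms. This point traps nearby iterates of the matching, stretching, and projection algorithm. The construction also gives commuting symmetric matrices whose joint diagonalization cost has a spurious local minimum.

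## 1 Introduction

*Sparse dictionary learning* (SDL) factors a matrix of $p$ samples in $\mathbb R^n$ as
$$Y=D_oX_o, \tag{1}$$
with $X_o$ sparse. The columns $d_1,\dots,d_n$ of $D_o$ are the atoms, and the support of $X_o$ records which atoms each sample uses. In real data this support is far from uniform. Some atoms are common and others rare, and atoms occur in groups or along trees.

For orthogonal $D_o$, Zhai et al. (2020a;b) estimate $k$ atoms at once by solving
$$\max_{W\in\mathsf{St}(n,k)}\ \sum_{j=1}^k\hat F(w_j),\qquad \hat F(w)=\frac1p\|Y^*w\|_4^4. \tag{2}$$
Here $*$ is the transpose and $\mathsf{St}(n,k)$ is the set of $n\times k$ matrices with orthonormal columns. Their *matching, stretching, and projection* (MSP) algorithm takes the polar factor of the gradient:
$$W\leftarrow\mathrm{polar}\big[Y(Y^*W)^{\circ3}\big]. \tag{3}$$
Their analysis assumes i.i.d. Bernoulli-Gaussian entries $\mathrm{BG}(\theta)$. On images, Zhai, Mehta, Zhou & Ma (2020b) saw that the leading atoms survive noise better than the tail atoms, and they conjectured that non-uniform sparsity is the cause. They asked for a theory of non-uniformly sparse data, and for global convergence of MSP. We give such a theory, and we show that global convergence fails once the supports are even slightly dependent.

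**Related Works.** The standard guarantees for complete dictionaries assume i.i.d. supports (Spielman et al., 2012; Sun et al., 2017; Zhai et al., 2020a). Sum-of-squares methods allow some dependence. They require the cross moments $\mathbb Ex_i^2x_l^2$ to be small relative to the fourth moments, and their error bounds depend on this ratio (Barak et al., 2015; Ma et al., 2016; Schramm & Steurer, 2017).

The closest work in aim is Awasthi & Vijayaraghavan (2018), on arbitrary supports for incoherent overcomplete dictionaries. They prove identifiability under a condition on triples of atoms, but their polynomial-time algorithm needs part of the samples to have random supports. In independent component analysis (ICA), dependent variances were studied by Hyvärinen & Hurri (2004), and Mesters & Zwiernik (2024) prove identifiability for generic sign-symmetric sources. We know of no earlier polynomial-time guarantee for complete dictionaries with arbitrary supports.

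On the optimization side, Jin (2026) proved that signed permutations are the only local maximizers of $\|W\|_4^4$ on $\mathsf O(n)$. This settles the landscape of the expected objective for i.i.d. $\mathrm{BG}(\theta)$ codes. With dependent supports, the objective becomes the joint diagonalization criterion of Bunse-Gerstner et al. (1993) and Cardoso & Souloumiac (1996), applied to commuting matrices. We know of no earlier example in which that criterion has a spurious strict local optimum for an exactly commuting family.

We borrow three ideas. Spectrally constrained moment relaxations and their Gaussian rounding come from Ma et al. (2016). Our pairwise gap is the classical quantity that governs planar quartimax and varimax rotations (Kaiser, 1958). Our spurious maximizer is a higher-dimensional relative of the orthogonal matrices that Banica et al. (2012) built from projective planes.

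**Our Contributions.** First, we give a polynomial-time algorithm for codes with independent, centered, sub-Gaussian entries that need not be identically distributed (Theorems 3.1 and 3.2). It applies whenever $D_o$ is a local maximizer of the expected objective. With Gaussian values, this holds for every support. The error bound weights each atom by its own gap, and lower bounds show that a gap is needed (Proposition 3.5).

Second, we show that Jin's theorem does not extend to supports with pairwise correlations of order $n^{-1/3}$. They can create a strict local maximizer that misses every atom and traps MSP (Theorem 4.1).

## 2 Non-Uniform SDL versus PCA and ICA

### 2.1 One Gap for Principal, Independent, and Sparse Components

Throughout, $n,p\ge2$ and $D_o\in\mathsf O(n)$ unless stated otherwise. In Sections 2 and 3, the entries $x_{it}$ of $X_o$ are **independent and centered**, with variances $\sigma_{it}^2$ and finite fourth moments. Their laws may all differ. A random support with any dependence is covered by conditioning on it. Define
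$$m_i=\frac1p\sum_t\mathbb Ex_{it}^4,\qquad \Gamma_{il}=m_i+m_l-\frac6p\sum_t\sigma_{it}^2\sigma_{lt}^2\quad(i\ne l).$$
We call $\Gamma_{il}$ the *gap* between atoms $i$ and $l$.

**Proposition 2.1 (Expectation of Objective)** *The form $F=\mathbb E\hat F$ equals*
$$F(w)=\|w\|^2\sum_im_i\langle d_i,w\rangle^2-\sum_{i<l}\Gamma_{il}\langle d_i,w\rangle^2\langle d_l,w\rangle^2. \tag{4}$$
*For the objective $\sum_jF(w_j)$ on $\mathsf O(n)$, the following are equivalent: $D_o$ is a local maximizer; $D_o$ is a global maximizer; all gaps are nonnegative. If all gaps are positive, the global maximizer is unique up to signed permutations.*

**Proof** See Appendix A.1. ∎

If $\kappa_i$ is the average fourth cumulant of row $i$, then
$$\Gamma_{il}=\frac3p\sum_t(\sigma_{it}^2-\sigma_{lt}^2)^2+\kappa_i+\kappa_l. \tag{5}$$
So the gaps are nonnegative on every support if the values have nonnegative excess kurtosis. Table 1 lists the main cases.

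| Model | Law of $x_{it}$ | Gap $\Gamma_{il}$ |
|---|---|---|
| PCA | $\mathcal N(0,\lambda_i)$ | $3(\lambda_i-\lambda_l)^2$ |
| ICA | variance 1, excess kurtosis $\kappa_i$ | $\kappa_i+\kappa_l$ |
| Non-uniform SDL | $\mathrm{BG}(\theta_i)$ | $3(\theta_i+\theta_l-2\theta_i\theta_l)$ |
| SDL, arbitrary support | $\mathcal N(0,1)$ on the support | $3\times$ fraction of samples using exactly one of $i,l$ |

Table 1: The gap in four models.

### 2.2 An Exact Relaxation

View a fully symmetric $4$-tensor $M$ also as an $n^2\times n^2$ matrix, and let $R_{ab}=\sum_cM_{abcc}$. Define
$$\mathcal M_k=\{M\text{ fully symmetric}:\ M\succeq0,\ R\preceq I,\ \operatorname{tr}R=k\}.$$
This set contains $\sum_jw_j^{\otimes4}$ for every $W\in\mathsf{St}(n,k)$. Pair quartic forms with tensors by extending $\langle f,w^{\otimes4}\rangle=f(w)$ linearly. Then
$$\max_{M\in\mathcal M_k}\langle\hat F,M\rangle \tag{6}$$
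is a semidefinite relaxation of (2).

Order the atoms so that $m_1\ge\dots\ge m_n$, and put $m_{n+1}=-\infty$. For $i\le k$, define the gap of atom $i$ by
$$\gamma_i=\min\Big\{\min_{l\ne i}\Gamma_{il},\ m_i-m_{k+1}\Big\}.$$

**Proposition 2.2 (Exactness)** *Let $F$ have the form (4) with nonnegative gaps, and let $M_o=\sum_{i\le k}d_i^{\otimes4}$. Every $M\in\mathcal M_k$ satisfies*
$$\langle F,M_o-M\rangle\ \ge\ \frac12\sum_{i\le k}\gamma_i\big(1-M(d_i,d_i,d_i,d_i)\big)\ \ge\ 0. \tag{7}$$

**Proof** See Appendix A.2. ∎

The cross moments are not treated as an error here, so they need not be small. When $k=n$, the first term of (4) is constant on $\mathcal M_n$. The second is a sum of squares that vanishes at the atoms.

## 3 Recovery and Stability for Arbitrary Sparsity Patterns

### 3.1 The Algorithm

Angles are taken between lines. The algorithm receives $\hat F$, $k$, and an integer $T\ge20$.

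1. Solve (6) to get $M$. Let $\Phi(v)=M(v,v,v,\cdot)/\|M(v,v,v,\cdot)\|$, the one-column MSP step for $M$.
2. Repeat $n^{C_0}$ times, where $C_0$ is an absolute constant. Draw a standard Gaussian $n\times n$ matrix $G$, take a top unit eigenvector of $M(G)=\sum_{a,b}G_{ab}M_{ab\cdot\cdot}$, and apply $\Phi$ to it $T$ times. Drop any trial where $\Phi$ is undefined.
3. Among the results with $M(v,v,v,v)\ge1-10^{-8}$, keep a maximal subset with pairwise angles above $1/4$.
4. Apply $\Phi$ another $T$ times to each kept vector, and return the list $\mathcal S$.

The running time is polynomial in $n,p,T$. As usual, we treat the semidefinite program and the eigenvectors as computed exactly. Define $\mathrm{err}_i=\min_{v\in\mathcal S}\sin\angle(v,d_i)$, with value $1$ if $\mathcal S$ is empty.

### 3.2 Statistical Analysis

For a quartic form $f$, let $\|f\|$ be the least operator norm of a symmetric matrix $A$ with $f(w)=(w\otimes w)^*A(w\otimes w)$.

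**Theorem 3.1 (Recovery from a Perturbed Objective)** *Let $F$ have the form (4) with nonnegative gaps, and let $\hat F$ be any quartic form with $\|\hat F-F\|\le\varepsilon$. With probability at least $1-e^{-n}$ over the algorithm, $|\mathcal S|\le2k$ and $\mathrm{err}_i\le\xi_i+2^{-T}$ for all $i\le k$, where*
$$\frac1k\sum_{i\le k}\gamma_i\,\xi_i^2\le C\varepsilon. \tag{8}$$
*If $\gamma=\min_{i\le k}\gamma_i>0$, then also*
$$\frac1k\sum_{i\le k}\xi_i^2\le C\varepsilon^2/\gamma^2, \tag{9}$$
*and $|\mathcal S|=k$ when $\varepsilon\sqrt k\le c\gamma$. The constants $C,c>0$ are absolute.*

**Proof** See Appendix A.3. ∎

Put $\varepsilon_0=(n+\log p)\sqrt{\log p/p}$. Below, $C_L$ and $c_L$ depend only on $L$.

**Theorem 3.2 (Concentration with Noise and Corruptions)** *Let $Y=D_oX_o+E$. Assume that $E$ is independent of $X_o$ and has i.i.d. centered entries with variance $\eta^2$ and fourth cumulant $\kappa$. Assume that all entries of $X_o$ and $E$ have sub-Gaussian norm at most $L$, and that $\varepsilon_0\le1$. Let $F$ be the form (4) with the gaps of $X_o$ and with $m_i$ replaced by $m_i+6\eta^2p^{-1}\sum_t\sigma_{it}^2+3\eta^4$. With probability at least $1-1/p$,*
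$$\|\hat F-F\|\le C_L\varepsilon_0+|\kappa|.$$

**Proof** See Appendix A.4. ∎

This covers the three imperfect measurement models of Zhai et al. (2020b). Gaussian noise has $\kappa=0$. Gaussian outliers are columns of $X_o$ with full support. Corruptions $\pm\sigma$ at rate $\beta$ have $\kappa=\sigma^4\beta(1-3\beta)$.

**Corollary 3.3 (Arbitrary Supports)** *Let $Y=D_oX_o$, where $X_o$ has independent standard Gaussian entries on any fixed support in which every two rows differ in at least $\omega p>0$ positions. Assume $\varepsilon_0\le1$, and take $k=n$ and $T=20+\lceil\log_2p\rceil$. With probability at least $1-1/p-e^{-n}$, we have $|\mathcal S|\le2n$ and*
$$\frac1n\sum_i\mathrm{err}_i^2\le C\,\frac{(n+\log p)^2\log p}{\omega^2p}.$$

**Proof** Table 1 gives $\gamma\ge3\omega$. Apply (9) and Theorem 3.2. ∎

So $\tilde O(n^2/\omega^2)$ samples give a small mean squared error. With $\tilde O(n^3/\omega^2)$ samples, the list has exactly one vector near each atom. The support may be nested, clustered, dense, or chosen by an adversary before the values are drawn. Whitening extends the result to non-orthogonal dictionaries.

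**Corollary 3.4 (Invertible Dictionaries)** *Let $Y=D_oX_o$ with $D_o$ any invertible matrix. Let $X_o$ be as in Theorem 3.2, with nonnegative gaps and average variance $1$ in each row, and assume $\varepsilon_0\le c_L$. Put $\hat\Sigma=YY^*/p$. With probability at least $1-2/p$, Theorem 3.1 applies to the data $\hat\Sigma^{-1/2}Y$, with some orthogonal dictionary $Q$ and $\varepsilon=C_L\varepsilon_0$. Moreover, every unit vector $v$ satisfies*
$$\|D_o^{-1}\hat\Sigma^{1/2}v-e_i\|\le\|v-Qe_i\|+C_L\varepsilon_0.$$

**Proof** See Appendix A.5. ∎

**Proposition 3.5 (Atoms That Cannot Be Resolved)** *Let $E$ be Gaussian with variance $\eta^2>0$. Rotate $d_i,d_l$ by any angle in their plane, and let $\mathrm{TV}$ be the total variation distance between the old and new laws of $Y$.*

*(a) If the entries of $X_o$ are Gaussian, then $\mathrm{TV}\le\sqrt{p\Gamma_{il}/12}/\eta^2$. If also $\Gamma_{il}=0$, the laws agree even without noise.*

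*(b) If $x_{jt}\sim\mathrm{BG}(\theta_j)$ and $\eta^2\ge2$, then $\mathrm{TV}\le\sqrt{2p}\,(\theta_i+\theta_l)/\eta^2$.*

**Proof** See Appendix A.6. ∎

**Top Atoms versus Tail Atoms.** Take $x_{it}\sim\mathrm{BG}(\theta_i)$ with $1/2\ge\theta_1\ge\dots\ge\theta_n$, put $\theta_{n+1}=0$, and add Gaussian noise of fixed variance $\eta^2\ge2$. Then $\gamma\ge3(\theta_k-\theta_{k+1})$. By (9), the top $k$ atoms are all recovered once $\theta_k-\theta_{k+1}\gg\sqrt k\,\varepsilon_0$, whatever the rest of the tail looks like. Two atoms with frequencies $o(p^{-1/2})$ cannot be resolved by any method, even if they occur in many samples. Within this model, this confirms the mechanism conjectured by Zhai et al. (2020b).

## 4 Spurious Maxima under Weakly Dependent Supports

Proposition 2.1 shows that dependence between supports does not move the global maximizer. The rest of the landscape is much more sensitive.

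**Theorem 4.1 (A Trap for MSP)** *Fix $\theta\in(0,1)$. Let $q$ be a sufficiently large prime power, and let $n=(q^2+1)(q^4+q^3+q^2+q+1)$. There is a random $s\in\{0,1\}^n$, with $\mathrm{Ber}(\theta)$ entries and pairwise correlations in $[0,8n^{-1/3}]$, for which the following holds.*

*Let $y=D_o(s\circ g)$ with $g\sim\mathcal N(0,I)$ independent of $s$, and let $f(W)=\mathbb E\|W^*y\|_4^4$ on $\mathsf O(n)$. The global maximizers of $f$ are the signed permutations of $D_o$, with value $3\theta n$. There is also a point $W_\flat\in\mathsf O(n)$ with these properties.*

*(a) It is a critical point of $f$ with negative definite Riemannian Hessian.*

*(b) All entries of $D_o^*W_\flat$ are $O(n^{-1/6})$, and $f(W_\flat)=3\theta^2n+O(n^{2/3})$.*

*(c) Every neighborhood $\mathcal V$ of $W_\flat$ contains a neighborhood $\mathcal U$ such that MSP started in $\mathcal U$ never leaves $\mathcal V$. This holds for $f$. It also holds for $p$ i.i.d. samples, with probability tending to one as $p\to\infty$.*

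**Proof** See Appendix B. ∎

The value $3\theta^2n$ is that of Gaussian data with the same covariance, so $W_\flat$ detects almost none of the sparsity. Yet all gaps are at least $5\theta(1-\theta)$, so the algorithm of Section 3 succeeds on this model.

The atoms in the construction are the lines of a four-dimensional projective space. Two atoms are slightly correlated when their lines meet. Each column of $W_\flat$ spreads almost all its mass over the lines of one plane.

**Corollary 4.2 (Joint Diagonalization)** *For the same $n$, with $q$ sufficiently large, there are $O(n^{2/3})$ commuting orthogonal projections $A_z$ for which*
$$\sum_z\|\mathrm{offdiag}(W^*A_zW)\|_F^2$$
*has a local minimum on $\mathsf O(n)$ with positive definite Hessian and value $(1-o(1))\sum_z\|A_z\|_F^2$. The global minimum is $0$.*

**Proof** See Appendix B.3. ∎

## 5 Conclusion and Discussions

For Gaussian values, the $\ell^4$ objective identifies an orthogonal dictionary under every support with separated rows, and its relaxation finds that dictionary in polynomial time. The benign landscape of the i.i.d. model does not have this generality.

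Several limits remain. We need conditionally independent values, nonnegative gaps, and a square dictionary. The exponent in our running time is large. The basin of our trap has positive Haar measure, but we do not claim that a typical start falls into it. We also leave open the landscape for independent $\mathrm{BG}(\theta_i)$ entries with unequal $\theta_i$, and for a pair of commuting matrices.

## A Proofs for Sections 2 and 3

### A.1 Proof of Proposition 2.1

Work in the basis of atoms. Independence and centering give
$$F(w)=\sum_im_iw_i^4+\sum_{i<l}\frac6p\sum_t\sigma_{it}^2\sigma_{lt}^2w_i^2w_l^2,$$
which is (4). Hence, for $W\in\mathsf O(n)$,
$$\sum_jF(w_j)=\sum_im_i-\sum_{i<l}\Gamma_{il}\sum_jW_{ij}^2W_{lj}^2.$$
If all gaps are nonnegative, $I$ is a global maximizer. If all are positive, each column of a maximizer has just one nonzero entry. Conversely, rotating columns $i,l$ of $I$ by $\varphi$ changes the objective by $-2\Gamma_{il}\sin^2\varphi\cos^2\varphi$. So local maximality forces $\Gamma_{il}\ge0$. ∎

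### A.2 Proof of Proposition 2.2

In the basis of atoms,
$$\langle F,M\rangle=\sum_im_iR_{ii}-\sum_{i<l}\Gamma_{il}M_{iill}.$$
Here $M_{iill}=M_{ilil}\ge0$, because $M$ is symmetric and positive semidefinite. Thus
$$\sum_{i<l}\Gamma_{il}M_{iill}\ge\frac12\sum_{i\le k}\gamma_i(R_{ii}-M_{iiii}).$$
Since $0\le R_{ii}\le1$ and $\sum_{i>k}R_{ii}=\sum_{i\le k}(1-R_{ii})$, we also have
$$\sum_{i\le k}m_i-\sum_im_iR_{ii}\ge\sum_{i\le k}\gamma_i(1-R_{ii}).$$
Both sides of this inequality vanish if $k=n$. Adding the two inequalities gives (7). ∎

### A.3 Proof of Theorem 3.1

We first record some facts about any $M\in\mathcal M_k$. For a matrix $Z$, the form $\|Zw\|^2\|w\|^2-(w^*Zw)^2$ is a sum of squares of quadratic forms, by Lagrange's identity. Pairing it with $M$ gives $\langle Z,M(Z)\rangle\le\operatorname{tr}(Z^*ZR)\le\|Z\|_F^2$. So $0\preceq M\preceq I$.

For a unit vector $u$, put
$$r(u)=\big(1-M(u,u,u,u)\big)^{1/2}=\|(I-M)^{1/2}(u\otimes u)\|.$$
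The matrix $M(u,u,\cdot,\cdot)$ is positive semidefinite with trace $u^*Ru\le1$. So $M(u,u,e,e)\le r(u)^2$ for unit $e\perp u$. For such $e$ and any unit $a,b,v$, it follows that
$$|M(u,e,a,b)|\le r(u),\qquad\|M(uu^*)-uu^*\|_F\le r(u),\qquad|r(u)-r(v)|\le\sqrt2\sin\angle(u,v). \tag{10}$$
These use Cauchy-Schwarz, $(I-M)^2\preceq I-M$, and the triangle inequality, respectively.

**Lemma A.1 (Rounding)** *For any $M\in\mathcal M_k$, steps 2 to 4 return at most $2k$ vectors. With probability at least $1-e^{-n}$, every atom with $r(d_i)\le10^{-5}$ has $\mathrm{err}_i\le5r(d_i)+2^{-T}$.*

**Proof** *Power steps.* Let $r=r(u)\le0.01$, and let $v=u+te$ with $e\perp u$ a unit vector and $0\le t\le1/2$. Expand $M(v,v,v,\cdot)$ and use (10). The component orthogonal to $u$ has norm at most $r(1+3t+3t^2)+t^3$. The component along $u$ is at least $1-3r$. So the new tangent of the angle to $u$ is at most $3.4r+0.26t$. After $j$ steps it is at most
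$$5r(u)+2^{-j}t. \tag{11}$$

*Finding an atom.* Let $d$ be an atom with $r(d)\le10^{-5}$. The slices of $M$ satisfy $\sum_{a,b}M_{ab\cdot\cdot}^2\preceq I$, since
$$\sum_{a,b}\|M_{ab\cdot\cdot}x\|^2=\sum_c\|M(e_c\otimes x)\|^2\le x^*Rx.$$
Lemma C.1 gives $\mathbb E\|M(G)\|\le\lambda:=\sqrt{2\log(2n)}$.

Write $G=g\,dd^*+G'$ with $g=d^*Gd$, so that $G'$ is independent of $g$. Jensen's inequality gives $\mathbb E\|M(G')\|\le\lambda$. Hence, with probability at least $n^{-C}$, both $g\ge7\lambda$ and $\|M(G')\|\le2\lambda$. On this event (10) gives $\|M(G)/g-dd^*\|\le0.3$. The top eigenvector then makes an angle with $d$ whose sine is at most $3/7$, so whose tangent is below $1/2$. For large $C_0$, some trial achieves this for every such atom, except with probability $e^{-n}$.

By (10) and (11), that trial ends with $r(v)\le10^{-4}$ and within angle $10^{-4}$ of $d$. So step 3 keeps a vector within angle $0.26$ of $d$. Applying (11) to step 4 gives the error bound.

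*The kept vectors are nearly orthogonal.* Let $u\ne v$ be kept in step 3, and put $x=\langle u,v\rangle$ and $r_0=10^{-4}$. The second bound in (10) gives $|M(v,v,v,u)-x|\le r_0$. Expanding $v$ along $u$ and $u^\perp$, the first bound gives $|M(v,v,v,u)-x^3|\le4r_0$. Therefore
$$|x|\le5r_0/\sin^2(1/4)<0.009.$$
By (11) with $t=0$, all iterates of a kept vector stay within angle $5r_0$ of it. So, for every $j$, the $j$-th iterates have pairwise inner products at most $0.01$ in absolute value. They also satisfy $M(v,v,v,v)\ge0.99$.

*Size of the list.* Let $b_j=\|\sum_vvv^*\|$, where the sum runs over the $j$-th iterates. Define
$$\mathcal Lx=\sum_ce_c\otimes M^{1/2}(x\otimes e_c),\qquad\phi_v=v\otimes M^{1/2}(v\otimes v).$$
Then $\mathcal L^*\mathcal L=R\preceq I$, $\mathcal L^*\phi_v=M(v,v,v,\cdot)$, and $\langle\phi_u,\phi_v\rangle=\langle u,v\rangle M(u,u,v,v)$.

The Gram matrix of the $\phi_v$ has diagonal entries at most $1$. Its off-diagonal absolute row sums are at most $0.01\sum_vM(u,u,v,v)\le0.01b_j$. Hence
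$$b_{j+1}\le(1+0.01b_j)/0.99^2,$$
and $b_j\le1.1$ for large $j$. For such $j$, we get $0.99|\mathcal S|\le\sum_vv^*Rv\le1.1k$. ∎

Now let $M$ solve (6), and put $\delta=\sum_{i\le k}r(d_i)^2\le k$. The matrix $M_o$ is a projection of rank $k$, and $\operatorname{tr}M=k$. So $\delta=\operatorname{tr}M_o(I-M)=\operatorname{tr}M(I-M_o)$. In the decomposition
$$M-M_o=M(I-M_o)-(I-M)M_o,$$
each term has nuclear norm at most $\sqrt{k\delta}$, by Cauchy-Schwarz.

If a matrix $A$ represents a form $f$, then $\langle f,M\rangle=\operatorname{tr}(AM)$ for every symmetric tensor $M$. So (7) and the optimality of $M$ give
$$\frac12\sum_{i\le k}\gamma_ir(d_i)^2\le\langle\hat F-F,M-M_o\rangle\le2\varepsilon\sqrt{k\delta}.$$
It follows that $\sum_i\gamma_ir(d_i)^2\le4k\varepsilon$ and $\delta\le16k\varepsilon^2/\gamma^2$. Take $\xi_i=10^5r(d_i)$. Lemma A.1 and the trivial bound $\mathrm{err}_i\le1$ give (8) and (9).

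Finally, if $\varepsilon\sqrt k\le c\gamma$, then $\delta\le10^{-10}$, so all $k$ atoms are found. Also $\|M-M_o\|_F^2\le2\delta$. Every kept $v$ therefore satisfies
$$\max_{i\le k}\langle v,d_i\rangle^2\ge\sum_{i\le k}\langle v,d_i\rangle^4\ge0.999.$$
Two kept vectors cannot be this close to the same atom. So $|\mathcal S|=k$. ∎

### A.4 Proof of Theorem 3.2

Cumulants of independent variables add, and (5) is unchanged when $\eta^2$ is added to every variance. Hence $\mathbb E\hat F(w)=F(w)+\kappa\|w\|_4^4$. The last form has norm at most $|\kappa|$. It remains to bound $\|\hat F-\mathbb E\hat F\|$. Constants below depend on $L$, and we put $\ell=n+\log p$.

Work in the basis of atoms. Sample $y_t$ has a diagonal covariance $\Sigma_t$. With $Z_t=y_ty_t^*-\Sigma_t$,
$$\langle w,y_t\rangle^4=(w^*\Sigma_tw)^2+2(w^*\Sigma_tw)(w^*Z_tw)+(w^*Z_tw)^2.$$
The first term is deterministic.

**The Cross Term.** Its average is represented by $\frac2p\sum_t\Sigma_t\otimes Z_t$. This matrix is block diagonal, with blocks $\frac2p\sum_t(\Sigma_t)_{ii}Z_t$. For a fixed unit $u$, the variables $(\Sigma_t)_{ii}u^*Z_tu$ are independent, centered, and sub-exponential. Apply the scalar Bernstein inequality, with a union bound over $i$ and a $1/4$-net of size $9^n$. The norm is at most $C\sqrt{\ell/p}\le C\varepsilon_0$, except with probability $p^{-3}$.

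**The Quadratic Term.** Its average is represented by $\frac1p\sum_tz_tz_t^*$, where $z_t=\mathrm{vec}(Z_t)$. The vector $y_t$ is the image of $2n$ independent variables under a matrix of norm $\sqrt2$. Therefore $\operatorname{Var}(y_t^*Ay_t)\le C\|A\|_F^2$ for all $A$, which says $\mathbb Ez_tz_t^*\preceq CI$.

Except with probability $p^{-6}$, we have $\|y_t\|^2\le C\ell$ and hence $\|z_t\|\le C\ell$. Replace $z_t$ by zero on the exceptional event. This changes the sample with probability at most $p^{-5}$. By Cauchy-Schwarz, it changes each expectation by at most $Cn^2p^{-3}$.

The truncated, centered summands have norm at most $C\ell^2$ and total variance at most $Cp\ell^2$. Their dimension is $n^2\le p$. Lemma C.2 bounds the deviation of their average by $C(\varepsilon_0+\varepsilon_0^2)$, except with probability $p^{-3}$. ∎

### A.5 Proof of Corollary 3.4

Let $K=X_oX_o^*/p$. The net argument of A.4 gives $\|K-I\|\le C_L\varepsilon_0\le1/2$, except with probability $1/p$. The matrix $Q=\hat\Sigma^{-1/2}D_oK^{1/2}$ is orthogonal, and the whitened data are $QK^{-1/2}X_o$.

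The form (4) has a diagonal representing matrix with bounded entries. By Theorem 3.2, the empirical form of $X_o$ thus has a representing matrix of norm at most $C_L$. Conjugating it by $K^{-1/2}\otimes K^{-1/2}$ changes it by at most $C_L\varepsilon_0$. This proves the first claim. The second follows from $D_o^{-1}\hat\Sigma^{1/2}=K^{1/2}Q^*$. ∎

### A.6 Proof of Proposition 3.5

In the basis of atoms, only rows $i,l$ change, and they are independent of the other rows.

(a) Rotating $\mathcal N(0,\mathrm{diag}(a,b))$ by $\varphi$ gives Kullback-Leibler divergence $\sin^2\varphi\,(a-b)^2/(2ab)$. Here $a,b\ge\eta^2$. By (5), the sum over the columns is at most $p\Gamma_{il}/(6\eta^4)$. Apply Pinsker's inequality. If $\Gamma_{il}=0$, then $a=b$ in every column, so the law is invariant.

(b) Let $P_0=\mathcal N(0,\eta^2)$. An entry of row $i$ has law $P_i=(1-\theta_i)P_0+\theta_i\mathcal N(0,1+\eta^2)$, and
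$$\chi^2(P_i\|P_0)=\theta_i^2\big((1-\eta^{-4})^{-1/2}-1\big)\le\theta_i^2/\eta^4.$$
So the two rows have divergence at most $p(\theta_i^2+\theta_l^2)/\eta^4$ from pure noise, whose law is rotation invariant. Apply Pinsker's inequality and the triangle inequality. ∎

## B Proofs for Section 4

We may take $D_o=I$. All asymptotic notation refers to $q\to\infty$, and $J$ is the all-ones matrix.

### B.1 The Matrix

Consider the projective space of dimension four over $\mathbb F_q$, with points $z$, lines $x$, and planes $y$. It has $n$ lines and $n$ planes. Put $h=q^2+q+1$. A line has $q+1$ points and lies in $h$ planes. A plane contains $h$ points and $h$ lines, and any two of these lines meet. A point lies on $qh+1$ lines.

Let $B$ be the line-point incidence matrix and $N$ the line-plane incidence matrix. Let $A$ be the adjacency matrix of distinct lines that meet, and let $H_{xy}=|x\cap y|\in\{0,1,q+1\}$. Counting gives
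$$B^*B=qhI+J,\quad BB^*=(q+1)I+A,\quad NN^*=q^2I+BB^*,\quad BB^*N=(q+1)H.$$
So $N$ has three distinct singular values:

- $h$, on the constants;
- $s_1=\sqrt q\,(q+1)$, on the rest of the range of $B$, where $BB^*=qh$;
- $q$, on the kernel of $B^*$.

Define the orthogonal matrix
$$W=W_\flat=(NN^*)^{-1/2}N.$$
Writing $(NN^*)^{-1/2}$ as a combination of $I$, $BB^*$, and $J$ gives
$$W=\frac Nq-\alpha H+\beta J,\qquad\alpha=\frac{q+1-\sqrt q}{q^2h}.$$
The row sums of $W,N,H$ are $1$, $h$, and $h(qh+1)$, so $\beta=O(q^{-4})$. The entry $W_{xy}$ therefore equals

- $a=1/q-\alpha(q+1)+\beta=q^{-1}+O(q^{-2})$ if $x\subset y$;
- $b=-\alpha+\beta=O(q^{-3})$ if $x$ and $y$ share one point;
- $\beta$ if they are disjoint.

In each row and column, the non-incident entries have total squared mass $1-ha^2=O(1/q)$.

A matrix whose entries depend only on $H_{xy}$ is a combination of $N,H,J$. It thus has the form $\psi(NN^*)N$ for some function $\psi$. In particular,
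$$W^*(H\circ W)\ \text{ and }\ W^*W^{\circ3}\ \text{ are symmetric.} \tag{12}$$

### B.2 Three Estimates

Let $\Omega$ be skew-symmetric with $\|\Omega\|_F=1$, and put $V=W\Omega$. Each column $v_y$ of $V$ is orthogonal to the column $w_y$ of $W$. The estimates below are uniform in $\Omega$.

**Lemma B.1 (Tangent Vectors Leave the Incidence Pattern)** $\|N\circ V\|_F^2\le\frac12+o(1)$.

**Proof** Let $Z$ be the orthogonal projection of $V$ onto the matrices that are supported on incident pairs and have zero column sums. Column $y$ of $N/\sqrt h$ is within $O(q^{-1/2})$ of $w_y$, and $v_y\perp w_y$. Hence
$$\|N\circ V\|_F^2=\|Z\|_F^2+O(1/q).$$

Put $U=W^*Z$ and $U'=N^*Z/q$. Their difference is $W^*\big(I-(NN^*)^{1/2}/q\big)Z$. The columns of $Z$ are orthogonal to the constants. On the lines of one plane, $BB^*$ restricts to $qI+J$, so $\|B^*Z\|_F^2=q\|Z\|_F^2$. The component of $Z$ in the range of $B$ thus has squared norm $\|Z\|_F^2/h$. Therefore
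$$\|U-U'\|_F^2\le\frac{s_1^2}{q^2h}\|Z\|_F^2=O(1/q)\|Z\|_F^2.$$

Next, $\operatorname{tr}[(N^*Z)^2]=\sum N_{xy}Z_{xy'}N_{x'y'}Z_{x'y}$. In a nonzero term, both lines lie in both planes. This forces $x=x'$ or $y=y'$. So the trace equals the sum of the squared row sums and squared column sums of $Z$, minus $\|Z\|_F^2$. It is therefore at least $-\|Z\|_F^2$, and so $\operatorname{tr}(U^2)\ge-o(1)\|Z\|_F^2$.

The skew part of $U$ has squared norm $(\|U\|_F^2-\operatorname{tr}U^2)/2$, and $\|U\|_F=\|Z\|_F$. Since $\Omega$ is skew,
$$\|Z\|_F^2=\langle U,\Omega\rangle\le\big(\tfrac12+o(1)\big)^{1/2}\|Z\|_F.$$
This proves the lemma. ∎

**Lemma B.2 (Positive Multipliers)** $W^*(H\circ W)\succeq(1-o(1))qI$ *and* $W^*W^{\circ3}\succeq-O(q^{-4})I$.

**Proof** We have $H\circ W=(q+1)(a-b)N+bH$. So the eigenvalues of $W^*(H\circ W)$ are
$$\tau\Big[(q+1)(a-b)+\frac{b(\tau^2-q^2)}{q+1}\Big],\qquad\tau\in\{q,s_1,h\}.$$
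The first term in the bracket is $1+O(1/q)$. The second is $0$ for $\tau=q$ and $O(1/q)$ for $\tau=s_1$. For $\tau=h$, it is
$$b(qh+1)=-1+q^{-1/2}+O(1/q).$$
The three eigenvalues are thus asymptotic to $q$, $q^{3/2}$, and $q^{3/2}$.

For the second claim, $W^{\circ3}-a^3N$ has absolute row and column sums $O(q^{-3})\cdot O(1/q)$. So its norm is $O(q^{-4})$. Also $W^*N\succ0$. ∎

**Lemma B.3 (The Convex Term Is Small)** $\|B^*(W\circ V)\|_F^2=O(1/q)$.

**Proof** Split $w_y\circ v_y=u+u'$ into its incident and non-incident entries. Both parts have Euclidean norm $O(1/q)\|v_y\|$. Cauchy-Schwarz gives $\|u'\|_1=O(q^{-1/2})\|v_y\|$. Since $v_y\perp w_y$, we have $|\sum_xu_x|\le\|u'\|_1$.

The matrix $BB^*$ lies entrywise between $0$ and $qI+J$, and it equals $qI+J$ on the lines of $y$. Hence
$$\|B^*u\|^2=q\|u\|^2+\Big(\sum_xu_x\Big)^2,\qquad\|B^*u'\|^2\le q\|u'\|^2+\|u'\|_1^2.$$
Both are $O(1/q)\|v_y\|^2$. Sum over $y$. ∎

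### B.3 Second Variations and Proof of Corollary 4.2

Define $f_0(Q)=\|Q\|_4^4$ and $f_1(Q)=\|B^*(Q\circ Q)\|_F^2$, and let $P=W\circ W$.

If $z\notin y$, then $h$ lines through $z$ meet $y$. So
$$(B^*P)_{zy}=\nu:=hb^2+(qh+1-h)\beta^2=O(q^{-4}).$$
If $z\in y$, then
$$(B^*P)_{zy}=(q+1)a^2+(qh-q)b^2=:\mu+\nu,$$
where $\mu=(1+o(1))/q$. It follows that
$$BB^*P=\mu H+(q+1)\nu J,\qquad f_1(W)=O(n),\qquad f_0(W)=O(n/q^2). \tag{13}$$

Along the geodesic $We^{t\Omega}$, the matrix of squared entries is
$$P+2t\,W\circ V+t^2\big(V\circ V+W\circ(W\Omega^2)\big)+O(t^3).$$
Its entries have constant sum, so the $J$ term in (13) contributes nothing. By (12), the first derivatives of $f_0$ and $f_1$ vanish.

The coefficient of $t^2$ in $f_1$ is
$$2\mu\Big[\langle H,V\circ V\rangle-\operatorname{tr}\big(W^*(H\circ W)\Omega^*\Omega\big)\Big]+4\|B^*(W\circ V)\|_F^2.$$
Since $H\le qN+J$ entrywise, Lemmas B.1 to B.3 bound it by
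$$2\mu\big[(\tfrac12+o(1))q+1-(1-o(1))q\big]+O(1/q)=-1+o(1). \tag{14}$$
The coefficient of $t^2$ in $f_0$ is
$$6\langle P,V\circ V\rangle-2\operatorname{tr}\big(W^*W^{\circ3}\Omega^*\Omega\big)\le(6+o(1))q^{-2}. \tag{15}$$

For Corollary 4.2, let $A_z$ be the diagonal projection onto the lines through $z$. There are $O(q^4)$ of these, and $\sum_z\|A_z\|_F^2=(q+1)n$. The off-diagonal cost equals $(q+1)n-f_1$. The corollary follows from (13) and (14). ∎

### B.4 Proof of Theorem 4.1

**The Support.** Attach independent standard Gaussians $\zeta_z,\zeta_x$ to the points and lines. For $\tau\in[0,1]$, let $s_x=1$ when
$$\sqrt{\frac{\tau}{q+1}}\sum_{z\in x}\zeta_z+\sqrt{1-\tau}\,\zeta_x$$
exceeds the upper $\theta$-quantile of $\mathcal N(0,1)$. Then $s_x\sim\mathrm{Ber}(\theta)$, and disjoint lines have independent indicators.

Meeting lines have a common correlation $\rho$, which is continuous in $\tau$ and vanishes at $\tau=0$. In the Hermite expansion of the indicator, every order contributes nonnegatively to $\rho$. The first order gives $\rho\ge c_\theta\tau/(q+1)$ with $c_\theta>0$. For large $q$, we can therefore choose $\tau$ so that
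$$\rho=7/q^2\le8n^{-1/3}.$$

**The Objective.** Conditioning on $s$ gives $\mathbb E\langle w,y\rangle^4=3(w\circ w)^*K(w\circ w)$, where
$$K=\mathbb Ess^*=\theta^2J+\theta(1-\theta)(I+\rho A).$$
This is the form (4) with $m_i=3\theta$ and $\Gamma_{il}\ge6\theta(1-\theta)(1-\rho)>0$. The claim about global maximizers follows as in A.1. On $\mathsf O(n)$,
$$f=3\theta^2n+3\theta(1-\theta)\big[(1-\rho(q+1))f_0+\rho f_1\big].$$
By (14) and (15), the bracket has second-order coefficient at most $(6-7+o(1))q^{-2}<0$ at $W$. This proves (a). Part (b) follows from B.1 and (13).

**Trapping.** As a function on all matrices, $f$ is convex and has gradient $12(KP)\circ W$ at $W$. By (12), (13), and Lemma B.2, $W^*\nabla f(W)$ is symmetric and at least $12(\theta^2-O(q^{-4}))I\succ0$. So the MSP map $\Psi=\mathrm{polar}\circ\nabla f$ fixes $W$ and is continuous near it.

MSP never decreases a convex objective. Indeed, the polar factor maximizes the inner product with the gradient, so
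$$f(\Psi(Q))\ge f(Q)+\langle\nabla f(Q),\Psi(Q)-Q\rangle\ge f(Q).$$

Choose closed balls $\mathcal B'\subsetneq\mathcal B\subset\mathcal V$ in $\mathsf O(n)$ around $W$ with three properties: $W$ is the unique maximizer on $\mathcal B$, the gradient is invertible on $\mathcal B$, and $\Psi(\mathcal B')\subset\operatorname{int}\mathcal B$. Then choose a neighborhood $\mathcal U\subset\mathcal B'$ of $W$ with
$$\inf_{\mathcal U}f>\sup_{\mathcal B\setminus\mathcal B'}f.$$
By induction, the iterates started in $\mathcal U$ stay in $\mathcal B'$.

The inclusion $\Psi(\mathcal B')\subset\operatorname{int}\mathcal B$ and the last inequality persist under small changes in the coefficients of the polynomial $f$. The empirical objective is convex, and its coefficients converge to those of $f$ by the law of large numbers. This proves (c). ∎

## C Related Inequalities

Both results are in Tropp (2015), Chapters 4 and 6.

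**Lemma C.1 (Matrix Gaussian Series)** *For symmetric $d\times d$ matrices $A_j$ and independent standard Gaussians $g_j$,*
$$\mathbb E\Big\|\sum_jg_jA_j\Big\|\le\sqrt{2\log(2d)}\,\Big\|\sum_jA_j^2\Big\|^{1/2}.$$

**Lemma C.2 (Matrix Bernstein Inequality)** *Let $Z_j$ be independent, centered, symmetric $d\times d$ matrices with $\|Z_j\|\le b$ and $\|\sum_j\mathbb EZ_j^2\|\le v$. For all $t>0$,*
$$\mathbb P\Big(\Big\|\sum_jZ_j\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$
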